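\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\bullet$\par\medskip}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Opt}{Opt}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\glt}{\sim_{\rm GLT}}

\begin{document}
\title{Finite sections of multiplication operators for almost everywhere
positive weights: a short proof of the spectral distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $w$ be integrable and positive almost everywhere on $[-1,1]$, and let
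$\phi w$ be integrable. We give a short, self-contained proof that the finite
sections of multiplication by $\phi$, in the basis of orthonormal polynomials of
$w$, form a Generalized Locally Toeplitz sequence with symbol $\phi(\cos s)$.
This symbol describes the distribution of their singular values and, for real
$\phi$, of their eigenvalues. The result was stated by Serra-Capizzano. In our
proof a single polynomial approximation removes the dependence on the weight, and
an unbounded multiplier is absorbed into the weight. The same estimates give the
reconstruction of $\phi$ by circulants, and the multivariate and matrix-valued
versions for separable weights.
\end{abstract}

\section{Introduction}\label{sec:1}

This note is a companion to a paper of Serra-Capizzano \cite{SC}, which takes up
a problem studied by Morrison \cite{Mo}. Let $w$ be integrable and positive almost
everywhere (a.e.) on $[-1,1]$, and let $e_0,e_1,\ldots$ be its orthonormal
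polynomials, with positive leading coefficients. For a complex function $\phi$
with $\phi w\in L^1$, the finite sections of multiplication by $\phi$ are
\[
M_n[\phi]=\Big(\int_{-1}^1\phi\,e_je_k\,w\,dx\Big)_{j,k=0}^{n-1},
\]
and one asks what they reveal about $\phi$ when $n$ is large. The main result of
\cite{SC}, Proposition 3.1 there, is that $\{M_n[\phi]\}$ is a Generalized
Locally Toeplitz (GLT) sequence with symbol $\phi(\cos s)$, independent of $w$,
and that its singular values are distributed accordingly. Items 8 and 9 of
\cite[Proposition 3.2]{SC} then justify recovering $\phi$ from the eigenvalues of
a circulant. We prove both results, for complex and unbounded multipliers alike.
The printed statement needs three corrections, explained in Remark \ref{rem:corr}.
Its constants must be renormalized, its support hypothesis must be read as $w>0$
a.e., and one auxiliary assertion, on the symbol of a triangular change of basis,
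is false.

The argument of \cite{SC} uses that assertion, whose proof is deferred to a
manuscript. It also uses the Szeg\H o theorem for $L^1$ symbols \cite{TZ}, a
theorem on Hankel matrices \cite{FT}, and the algebra of GLT sequences \cite{GLT}.
A second route goes through the theory of orthogonal polynomials, where the
eigenvalue distribution for bounded real $\phi$ is classical (see
\cite{GrSz,Ne,MNT}). The lightest version of this route known to us combines two
papers of Simon. In \cite{Si1} the limit of $n^{-1}w\sum_{j<n}e_j^2$ is derived
from a.e.\ bounds for Christoffel functions due to M\'at\'e, Nevai and Totik. In
\cite{Si2} the recurrence coefficients are shown to converge in mean, starting
from the potential theory of regular measures. More recently, Alvarez, Camper and
Mitkovski \cite{ACM} deduced the eigenvalue distribution for continuous real
$\phi$ from Berezin--Lieb inequalities, with the weak form of the first limit as
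a hypothesis.

We use none of these theorems. Two observations, of which we know no earlier use
for this purpose, take their place.
\begin{itemize}
\item Let $v$ be the ratio of $w$ to the Chebyshev weight. Approximating
$v^{-1/2}$ by one fixed polynomial shows that the normalized trace of a section
with bounded multiplier has the same limit for all weights (Lemma
\ref{lem:trace}). No pointwise estimate of a kernel is needed.
\item If $\psi\ge0$ and $\psi w\in L^1$, then $(1+\psi)w$ is again a weight. The
trace limit for that weight and the bounded function $\psi/(1+\psi)$ controls
$M_n[\psi]$ (Lemma \ref{lem:measure}).
\end{itemize}
These reduce the problem to polynomial multipliers. For those we follow the idea
of \cite{Si2}, and prove directly the two inequalities that it needs. The outside
facts used are the density of polynomials, the three-term recurrence and the
location of the zeros of $e_j$, the integral $\int_0^{2\pi}\log|1-\ee^{\ii s}|\,ds=0$,
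and textbook matrix inequalities.

Section \ref{sec:2} fixes the notation and gives an approximation criterion.
Section \ref{sec:3} contains the proof, the circulant reconstruction, and the
multivariate and matrix-valued cases. Section \ref{sec:4} has closing remarks.

\section{Tools from asymptotic linear algebra}\label{sec:2}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the spectral, trace and
Frobenius norms, and recall that $\|A\|_1\le(\rank A)^{1/2}\|A\|_2$. Functions on
$Q=(-\pi,\pi)$ are extended periodically, and $\|f\|_{L^1}=\frac1{2\pi}\int_Q|f|$.

\subsection{Spectral distribution and perturbations}

For $A$ of size $n$, let $\Sigma_\sigma(F,A)$ and $\Sigma_\lambda(F,A)$ be the
averages of $F$ over its singular values and over its eigenvalues. For $A_n$ of
size $n$, the relations $\{A_n\}\sim_\sigma f$ and $\{A_n\}\sim_\lambda f$ mean,
respectively, that
\[
\Sigma_\sigma(F,A_n)\to\frac1{2\pi}\int_QF(|f|)\,ds,\qquad
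\Sigma_\lambda(F,A_n)\to\frac1{2\pi}\int_QF(f)\,ds
\]
for every continuous $F$ with compact support. By uniform approximation it
suffices to test smooth $F$. We measure perturbations by
\[
\delta(A)=\frac1n\inf\{\rank R+\|S\|_1:\ A=R+S\},
\]
a variant of the usual distance of GLT theory (see \cite{Ba,GS}). It is
subadditive, and putting the singular values larger than $1$ into $R$ gives
\begin{equation}\label{eq:delta}
\delta(A)\le\frac1n\sum_j\min\{1,\sigma_j(A)\}\le\frac1n\|A\|_1 .
\end{equation}

Two standard facts \cite[Chapters III and IV]{Bh} link $\delta$ to distributions.
Adding $R$ changes the number of singular values above any level by at most
$\rank R$ (interlacing). Adding $S$ moves the ordered list of singular values by
at most $\|S\|_1$ in $\ell^1$ (Lidskii--Mirsky). Hence, for smooth compactly
supported $F$ on $\mathbb R$,
\begin{equation}\label{eq:pert}
|\Sigma_\sigma(F,A)-\Sigma_\sigma(F,B)|\le
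\Big(\int_{\mathbb R}|F'|+\max|F'|\Big)\,\delta(A-B).
\end{equation}
Both facts also hold for eigenvalues of Hermitian matrices. Replacing $R$ and $S$
by their Hermitian parts, we get \eqref{eq:pert} for $\Sigma_\lambda$, with an
extra factor $2$, when $A$ and $B$ are Hermitian.

\subsection{Toeplitz, circulant and GLT sequences}\label{sec:2-2}

If $g\in L^1(Q)$ has Fourier coefficients $\hat g_r$, put
$T_n(g)=(\hat g_{j-k})_{j,k=0}^{n-1}$. Let $s_k=2\pi k/n$, and let
$U_n=n^{-1/2}(\ee^{-\ii js_k})_{j,k=0}^{n-1}$ be the Fourier matrix. For
continuous periodic $g$ define the circulant
\[
Z_n(g)=U_n\diag\big(g(s_0),\ldots,g(s_{n-1})\big)U_n^* .
\]
The map $Z_n$ is linear and multiplicative. If $g$ is a trigonometric polynomial,
the $(j,k)$ entry of $Z_n(g)$ is the sum of the $\hat g_r$ with $r\equiv j-k$
modulo $n$. It differs from that of $T_n(g)$ only in two corners of fixed size, so
\begin{equation}\label{eq:corner}
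\|T_n(g)-Z_n(g)\|_1=O(1).
\end{equation}

The matrices $B_{n,m}$ form an \emph{approximating class} for $\{A_n\}$ if, for
each $\epsilon>0$, for all large $m$ and then all large $n$, the difference
$A_n-B_{n,m}$ is a matrix of rank at most $\epsilon n$ plus one of norm at most
$\epsilon$. By the definition of the GLT class (see \cite{GLT} and
\cite[Chapter 8]{GS}), we have $\{A_n\}\glt f$ whenever there are trigonometric
polynomials $g_m\to f$ in measure such that the $T_n(g_m)$ form an approximating
class for $\{A_n\}$. We shall verify this condition itself.

\begin{lemma}\label{lem:crit}
Let $g_m$ be continuous periodic functions with $g_m\to f$ in measure on $Q$, and
suppose that
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\delta\big(A_n-Z_n(g_m)\big)=0 .
\]
Then $\{A_n\}\glt f$ and $\{A_n\}\sim_\sigma f$. If the $A_n$ are Hermitian and
the $g_m$ are real, then also $\{A_n\}\sim_\lambda f$.
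\end{lemma}
\begin{proof}
The mean $\Sigma_\sigma(F,Z_n(g_m))$ is a Riemann sum for
$\frac1{2\pi}\int_QF(|g_m|)$, and this integral tends to
$\frac1{2\pi}\int_QF(|f|)$ as $m\to\infty$. So \eqref{eq:pert} gives
$\{A_n\}\sim_\sigma f$. The same argument applies to eigenvalues.

For the GLT relation, replace $g_m$ by a trigonometric polynomial uniformly within
$1/m$ of it. By \eqref{eq:delta} and \eqref{eq:corner}, the hypothesis then holds
with $T_n$ in place of $Z_n$. Finally, if $\rank R+\|S\|_1<\epsilon^2n$, then $S$
has at most $\epsilon n$ singular values above $\epsilon$. Thus $R+S$ is a matrix
of rank at most $(\epsilon^2+\epsilon)n$ plus one of norm at most $\epsilon$.
\end{proof}

\section{Recovering the multiplier}\label{sec:3}

We treat one variable first, and then describe what changes for several variables
and for matrix-valued multipliers.

\subsection{The univariate case}\label{sec:3-1}

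A \emph{weight} is a function $w\in L^1(-1,1)$ with $w>0$ a.e. Put
\[
d\rho=\frac{dx}{\pi\sqrt{1-x^2}},\qquad v(x)=\pi\sqrt{1-x^2}\,w(x),\qquad
h^\circ(s)=h(\cos s),
\]
so that $w\,dx=v\,d\rho$ and $\int h\,d\rho=\frac1{2\pi}\int_Qh^\circ ds$. Let
$V_n$ be the space of polynomials of degree less than $n$. The orthonormal
polynomials of $\rho$ are $c_0=1$ and $c_j(\cos s)=\sqrt2\cos js$ for $j\ge1$. The
sections for this Chebyshev weight are denoted by $\tilde M_n[\cdot]$.

The conclusion of the first lemma is known \cite{MNT,Si1}; the point is its proof.
Comparing two reproducing kernels in $L^2$ is an idea familiar from Lubinsky
\cite{Lu}, where one measure dominates the other.

\begin{lemma}\label{lem:trace}
For every weight and every bounded measurable $h$,
\[
\lim_{n\to\infty}\frac1n\tr M_n[h]=\int h\,d\rho .
\]
\end{lemma}
\begin{proof}
Let $u=\sqrt v$, and let $P$ and $\tilde P$ be the orthogonal projections of
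$L^2(\rho)$ onto $uV_n$ and $V_n$. These spaces have orthonormal bases
$\{ue_j\}_{j<n}$ and $\{c_j\}_{j<n}$, so $\tr M_n[h]=\tr(hP)$ and
$\tr\tilde M_n[h]=\tr(h\tilde P)$.

Fix $\epsilon>0$. Since $1/u\in L^2(v\,d\rho)$ and polynomials are dense in that
space, there is a polynomial $q$ with $\int|1-uq|^2d\rho<\epsilon$. For
$j<n-\deg q$ we have $uqc_j\in uV_n$, and therefore
\[
\dist(c_j,uV_n)^2\le\int c_j^2\,|1-uq|^2d\rho\le2\epsilon .
\]
For the other $j$ the distance is at most $1$. Both projections have rank $n$, so
\[
\|P-\tilde P\|_2^2=2n-2\tr(P\tilde P)=2\sum_{j<n}\dist(c_j,uV_n)^2
\le4\epsilon n+2\deg q .
\]
As $\epsilon$ is arbitrary,
\begin{equation}\label{eq:proj}
\|P-\tilde P\|_1\le\sqrt{2n}\,\|P-\tilde P\|_2=o(n).
\end{equation}
Hence $\frac1n\tr M_n[h]=\int h\cdot\frac1n\sum_{j<n}c_j^2\,d\rho+o(1)$. Finally
$\frac1n\sum_{j<n}c_j^2=1+\frac1n\sum_{0<j<n}\cos2js$ tends to $1$ in $L^2(\rho)$,
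because the cosines are orthogonal.
\end{proof}

Since the lemma holds for all weights, it also controls unbounded multipliers.

\begin{lemma}\label{lem:measure}
If $w$ is a weight and $\psi w\in L^1$, then
\[
\limsup_{n\to\infty}\delta(M_n[\psi])\le8\int\min\{1,|\psi|\}\,d\rho .
\]
\end{lemma}
\begin{proof}
Suppose first that $\psi\ge0$. Diagonalizing $M_n[\psi]$ gives a real basis
$r_1,\ldots,r_n$ of $V_n$ that is orthonormal for $w$ and orthogonal for $\psi w$.
The numbers $\lambda_j=\int\psi r_j^2w\,dx\ge0$ are the eigenvalues of
$M_n[\psi]$. Then the polynomials $r_j/\sqrt{1+\lambda_j}$ are orthonormal for the
weight $(1+\psi)w$. For this weight, the section with multiplier $\psi/(1+\psi)$
has trace $\sum_j\lambda_j/(1+\lambda_j)$, as one sees by computing it in that
basis. By \eqref{eq:delta} and Lemma \ref{lem:trace},
\[
\delta(M_n[\psi])\le\frac2n\sum_j\frac{\lambda_j}{1+\lambda_j}
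\ \longrightarrow\ 2\int\frac{\psi}{1+\psi}\,d\rho\le2\int\min\{1,\psi\}\,d\rho .
\]
In general, write $\psi=\psi_1-\psi_2+\ii\psi_3-\ii\psi_4$ with
$0\le\psi_k\le|\psi|$ and use subadditivity.
\end{proof}

It remains to treat polynomial multipliers. In the next proof, the bound
\eqref{eq:ET} goes back to Erd\H os and Tur\'an \cite{ET}, and its combination
with a second moment is the argument of Simon \cite[Section 2]{Si2}.

\begin{lemma}\label{lem:poly}
For every weight and every polynomial $q$, we have
$\|M_n[q]-Z_n(q^\circ)\|_1=o(n)$.
\end{lemma}
\begin{proof}
Let $\gamma_n>0$ be the leading coefficient of $e_n$, and put
$\ell_n=\log(2^{-n}\gamma_n)$. The identity
$2|\cos s-\cos a|=|1-\ee^{\ii(s-a)}|\,|1-\ee^{\ii(s+a)}|$ gives
$\int\log|x-y|\,d\rho(x)=-\log2$ for $y\in[-1,1]$. The zeros of $e_n$ lie in
$[-1,1]$, so
\[
\int\log|e_n|\,d\rho=\ell_n,\qquad
\log|e_n|\le\log(2^n\gamma_n)=\ell_n+n\log4\quad\text{on }[-1,1].
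\]
Let $t>0$ and $\eta=\rho\{v<t\}$. Where $v\ge t$ we use instead
$\log|e_n|\le e_n^2\le e_n^2v/t$. Integration gives
$\ell_n\le1/t+\eta(\ell_n+n\log4)$. Since $\eta\to0$ as $t\to0$, it follows that
\begin{equation}\label{eq:ET}
\limsup_{n\to\infty}\ell_n/n\le0 .
\end{equation}

The matrix $J_n=M_n[x]$ is symmetric and tridiagonal, with off-diagonal entries
$a_j=\gamma_{j-1}/\gamma_j$ for $0<j<n$. By \eqref{eq:ET},
\[
\sum_{0<j<n}(2a_j-1)\ge\sum_{0<j<n}\log(2a_j)=\ell_0-\ell_{n-1}\ge-o(n).
\]
By Bessel's inequality and Lemma \ref{lem:trace},
$\|J_n\|_2^2\le\tr M_n[x^2]=n/2+o(n)$. Therefore
\[
\|J_n-T_n(\cos)\|_2^2=\|J_n\|_2^2-2\sum_{0<j<n}a_j+\frac{n-1}2\le o(n),
\]
and \eqref{eq:corner} gives $\|J_n-Z_n(\cos)\|_1=o(n)$.

The matrices $M_n[x^k]$ and $J_n^k$ have the same first $n-k$ columns, because
$x^ke_j\in V_n$ for $j<n-k$. Moreover $M_n[x^k]$, $J_n$ and $Z_n(\cos)$ have norm
at most $1$. Telescoping gives
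\[
\|M_n[x^k]-Z_n(\cos)^k\|_1\le2k+k\,\|J_n-Z_n(\cos)\|_1=o(n),
\]
and the lemma follows by linearity.
\end{proof}

We can now prove the main result. Item 1 below is its conclusion, Items 9 and 10
of \cite[Proposition 3.1]{SC}. Items 2 and 3 are intermediate steps there, and
here they are consequences. Let $L_n$ be the lower triangular matrix with
$(e_0,\ldots,e_{n-1})^T=L_n(c_0,\ldots,c_{n-1})^T$.

\begin{theorem}\label{th:main}
Let $w\in L^1(-1,1)$ be positive a.e., and let $\phi$ be a complex measurable
function with $\phi w\in L^1(-1,1)$.
\begin{enumerate}
\item $\{M_n[\phi]\}\glt\phi^\circ$ and $\{M_n[\phi]\}\sim_\sigma\phi^\circ$.
If $\phi$ is real, then $\{M_n[\phi]\}\sim_\lambda\phi^\circ$.
\item $M_n[\phi]=L_n\tilde M_n[\phi v]L_n^T$, and
$\{\tilde M_n[\phi v]\}\sim_{{\rm GLT},\sigma}(\phi v)^\circ$.
\item $\{L_n^TL_n\}\sim_{{\rm GLT},\sigma,\lambda}1/v^\circ$.
\end{enumerate}
\end{theorem}
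\begin{proof}
{\bf Item 1.} Take any polynomials $q_m\to\phi$ in $\rho$-measure, real if $\phi$
is real. By Lemmas \ref{lem:measure} and \ref{lem:poly},
\begin{equation}\label{eq:key}
\limsup_{n\to\infty}\delta\big(M_n[\phi]-Z_n(q_m^\circ)\big)
\le8\int\min\{1,|\phi-q_m|\}\,d\rho .
\end{equation}
The right side tends to $0$, so Lemma \ref{lem:crit} applies.

{\bf Item 2.} The identity is a change of basis. The rest is Item 1 for the
Chebyshev weight and the multiplier $\phi v\in L^1(\rho)$.

{\bf Item 3.} Put $G=\tilde M_n[v]$, which is positive definite. Item 2 with
$\phi=1$ gives $L_n^TL_n=G^{-1}$. Choose polynomials $q_m\to v$ in measure, positive
on $[-1,1]$, and put $B=Z_n(q_m^\circ)$. Given $\epsilon>0$, choose $t\in(0,1)$
with $\rho\{v\le3t\}<\epsilon$. Then $\rho\{q_m\le2t\}<\epsilon$ for large $m$. The
eigenvalues of $G$ and $B$ are distributed as $v^\circ$ and $q_m^\circ$, so for
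large $n$ each matrix has at most $\epsilon n$ eigenvalues below $t$. Each inverse
is thus a matrix of rank at most $\epsilon n$ plus one of norm at most $1/t$, and
\[
\delta(G^{-1}-B^{-1})=\delta\big(G^{-1}(B-G)B^{-1}\big)
\le2\epsilon+t^{-2}\delta(G-B).
\]
Now $B^{-1}=Z_n(1/q_m^\circ)$ and $1/q_m\to1/v$ in measure. We conclude by
\eqref{eq:key} for $G$ and by Lemma \ref{lem:crit}.
\end{proof}

\begin{remark}\label{rem:corr}\rm
Theorem \ref{th:main} departs from the wording of \cite[Proposition 3.1]{SC} in
three places.

(a) The symbol is printed there as $\pi\phi(\cos s)$. The factor $\pi$ cannot
occur for an orthonormal basis, since $M_n[1]=I$. Also, the factor $\sin s$ in the
other symbols stands for $|\sin s|$.

(b) The weight is there required to be nonnegative and integrable, with support
$[-1,1]$. This must be understood as $w>0$ a.e. If $w$ vanishes on a set $E$ of
positive measure, even a nowhere dense one, then $M_n[{\bf 1}_E]=0$ for all $n$ and
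the conclusion fails.

(c) The first half of Item 7 there asserts that $\{L_n\}$ has GLT symbol
$(v^\circ)^{-1/2}$. This fails for $w=\frac2\pi\sqrt{1-x^2}$. In that case
$e_j(\cos s)=\sin((j+1)s)/\sin s$, so $c_j=(e_j-e_{j-2})/\sqrt2$ for $j\ge2$. Thus
$L_n^{-1}$ differs from $T_n\big((1-\ee^{2\ii s})/\sqrt2\big)$ in at most two rows.
GLT symbols are unique a.e., and inverting a GLT sequence whose symbol is a.e.\
nonzero inverts the symbol \cite[Chapter 8]{GS}. So the symbol of $\{L_n\}$ is
$\sqrt2/(1-\ee^{2\ii s})$, which has the asserted modulus but is not real. The
second half of Item 7 and Item 8 are correct, and they are our Item 3.
\end{remark}

\subsubsection{Reconstruction by circulants}

The circulant nearest to $A$ in the Frobenius norm is
$\Opt(A)=U_n\diag(U_n^*AU_n)U_n^*$, where $\diag$ keeps the diagonal (see
\cite{CN}). We record its eigenvalues in the periodic step function
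\[
\Lambda_n(A)(s)=(U_n^*AU_n)_{kk},\qquad s_k\le s<s_{k+1},\quad 0\le k<n .
\]
The first two cases below contain Items 8 and 9 of \cite[Proposition 3.2]{SC}. As
in that paper the proof is by density, but Hankel matrices do not enter.

\begin{theorem}\label{th:circ}
Consider any of the following cases, with complex-valued functions:
\begin{enumerate}
\item $A_n=T_n(f)$ with $f\in L^1(Q)$;
\item $A_n=\tilde M_n[\psi]$ and $f=\psi^\circ$, with $\psi\in L^1(\rho)$;
\item $A_n=M_n[\phi]$ and $f=\phi^\circ$, with any weight and $\phi$ bounded and
measurable.
\end{enumerate}
Then $\Lambda_n(A_n)\to f$ in $L^1(Q)$, and $\{\Opt(A_n)\}\sim_{\lambda,\sigma}f$.
\end{theorem}
\begin{proof}
Both $T_n(h)$ and $M_n[h]$ are integrals of rank one matrices, so the triangle
inequality gives
\[
\|T_n(h)\|_1\le n\|h\|_{L^1},\qquad
\|M_n[h]\|_1\le\int|h|\sum_{j<n}e_j^2\,w\,dx=\tr M_n[|h|].
\]
Let $g$ be a trigonometric polynomial, of the form $q^\circ$ with $q$ a polynomial
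in cases 2 and 3. Apply these bounds to $f-g$, $\psi-q$ or $\phi-q$, using
$c_j^2\le2$ in case 2 and Lemma \ref{lem:trace} in case 3. With \eqref{eq:corner}
or Lemma \ref{lem:poly}, we get
\[
\limsup_{n\to\infty}\frac1n\|A_n-Z_n(g)\|_1\le2\|f-g\|_{L^1}.
\]
The map $\Lambda_n$ is linear, $\|\Lambda_n(A)\|_{L^1}\le\|A\|_1/n$, and
$\Lambda_n(Z_n(g))\to g$ uniformly. Hence
$\limsup_n\|\Lambda_n(A_n)-f\|_{L^1}\le3\|f-g\|_{L^1}$, which can be made
arbitrarily small. Since $\Opt(A_n)$ is normal, its means $\Sigma_\lambda$ and
$\Sigma_\sigma$ are the averages over $Q$ of $F(\Lambda_n(A_n))$ and
$F(|\Lambda_n(A_n)|)$. Both distributions follow.
\end{proof}

\begin{remark}\rm
Case 2 with $\psi=\phi v$ justifies the first algorithm of \cite{SC}: whenever
$\phi w\in L^1$, the function $\Lambda_n(L_n^{-1}M_n[\phi]L_n^{-T})/v^\circ$ tends
to $\phi^\circ$ in measure. By case 3, a bounded multiplier can be recovered
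directly from $\Lambda_n(M_n[\phi])$, without knowing $w$ or $L_n$.
\end{remark}

\subsection{Extension to several variables}\label{sec:3-2}

Let $n=(n_1,\ldots,n_d)$ and $N=n_1\cdots n_d$, and let $n\to\infty$ mean
$\min_kn_k\to\infty$. The objects $\rho$, $c_j$, $U_n$ and $V_n$ become tensor
products, $T_n$ becomes multilevel Toeplitz, and
$h^\circ(s)=h(\cos s_1,\ldots,\cos s_d)$. We normalize by $N$ and average over
$Q^d$. A weight is an integrable, a.e.\ positive function on $[-1,1]^d$, and $v$ is
again defined by $w\,dx=v\,d\rho$. A weight is \emph{separable} if it is a product
of univariate weights, and in that case we form $M_n[\phi]$ in the product basis.
Otherwise we use any real orthonormal basis of $V_n$.

\begin{proposition}\label{prop:multi}
Let $w$ be a weight on $[-1,1]^d$.
\begin{enumerate}
\item If $w$ is separable, Theorems \ref{th:main} and \ref{th:circ} hold in $d$
variables.
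\item For any $w$, and $\phi w\in L^1$, we have
$\{M_n[\phi]\}\sim_\sigma\phi^\circ$. If $\phi$ is real, then
$\{M_n[\phi]\}\sim_\lambda\phi^\circ$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof of Lemma \ref{lem:trace} works for every weight on the cube. Indeed
$c_j^2\le2^d$, and for a fixed polynomial $q$ we have $qc_j\in V_n$ for all but
$o(N)$ of the $N$ indices. Also $N^{-1}\sum_jc_j^2$ is a product of univariate
averages, so it tends to $1$ in $L^2(\rho)$. Lemma \ref{lem:measure} follows for
every weight, with the same proof.

{\bf Item 1.} If $A_k$ and $B_k$ have size $n_k$ and norm at most $1$, changing one
factor at a time gives
\[
\frac1N\|A_1\otimes\cdots\otimes A_d-B_1\otimes\cdots\otimes B_d\|_1
\le\sum_{k=1}^d\frac1{n_k}\|A_k-B_k\|_1 .
\]
Applied to trigonometric and algebraic monomials, this extends \eqref{eq:corner}
and, for separable $w$, Lemma \ref{lem:poly}, both with error $o(N)$. Given these
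estimates, the proofs of Lemma \ref{lem:crit} and of the two theorems do not
depend on $d$.

{\bf Item 2.} For a polynomial $q$, \eqref{eq:proj} gives
$\|PqP-\tilde Pq\tilde P\|_1\le2\|q\|_\infty\|P-\tilde P\|_1=o(N)$. The $N$ largest
singular values of these two finite rank operators are those of $M_n[q]$ and
$\tilde M_n[q]$. The Lidskii--Mirsky inequality and Item 1 now give
$\{M_n[q]\}\sim_\sigma q^\circ$. For real $q$, adding a constant to make $q$
positive gives $\{M_n[q]\}\sim_\lambda q^\circ$. We pass from polynomials
$q_m\to\phi$ in measure to $\phi$ by Lemma \ref{lem:measure} and \eqref{eq:pert}.
\end{proof}

\subsection{Extension to matrix-valued multipliers}\label{sec:3-3}

For $\phi$ with values in $\mathbb C^{p\times r}$, put
$M_n[\phi]=\sum_{a,b}M_n[\phi_{ab}]\otimes E_{ab}$, where the $E_{ab}$ are the
matrix units. Extend $T_n$, $Z_n$, $\Opt$ and $\Lambda_n$ entry by entry in the
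same way, and normalize by $N\min\{p,r\}$. In the definition of distribution,
$F(|f|)$ and $F(f)$ are replaced by the averages of $F$ over the singular values
and over the eigenvalues of $f(s)$. Statements on eigenvalues require $p=r$. The
relation $\glt$ is understood as in Subsection \ref{sec:2-2}, with block Toeplitz
matrices.

\begin{proposition}
Let $w$ be a separable weight on $[-1,1]^d$, and let $\phi_{ab}w\in L^1$ for all
$a,b$. Then $\{M_n[\phi]\}\sim_{{\rm GLT},\sigma}\phi^\circ$, and
$\{M_n[\phi]\}\sim_\lambda\phi^\circ$ if $\phi$ is Hermitian-valued. Theorem
\ref{th:circ} holds for matrix-valued functions whose entries satisfy its
hypotheses.
\end{proposition}
\begin{proof}
Take matrix polynomials $q_m\to\phi$ in measure, Hermitian-valued if $\phi$ is.
Since $\delta(X\otimes E_{ab})\le\delta(X)$, summing \eqref{eq:key} over the
entries gives the hypothesis of Lemma \ref{lem:crit}. The Fourier matrix reduces
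$Z_n(g)$ to a block diagonal matrix with blocks $g(s_k)$, and \eqref{eq:pert} holds
for rectangular matrices, so the proof of that lemma is unchanged.

The convergence $\Lambda_n(A_n)\to f$ in $L^1$ holds entry by entry. The Fourier
matrix reduces $\Opt(A_n)$ to a block diagonal matrix whose blocks are the values
of $\Lambda_n(A_n)$. The averages of $F$ over the singular values and over the
eigenvalues of a block are bounded continuous functions of the block, and the
distributions follow.
\end{proof}

\section{Concluding remarks}\label{sec:4}

For a.e.\ positive weights, the distribution is independent of the weight because
the spaces $\sqrt v\,V_n$ and $V_n$ nearly coincide, in the sense of
\eqref{eq:proj}. This needs no product structure, and Proposition
\ref{prop:multi} accordingly gives the distribution for the non-separable weights
mentioned at the end of \cite{SC}. The GLT property and the circulant
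reconstruction depend also on the basis chosen in $V_n$, and in several variables
we have proved them only for separable weights.

\end{document}
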